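# A Direct Proof that Safety of the Agenda is $\Pi_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In judgment aggregation, an agenda is safe for a class of procedures if none of them can turn consistent individual judgments into an inconsistent collective one. Endriss, Grandi and Porello proved that deciding safety is $\Pi_2^p$-complete for the majority rule, for three axiomatic classes containing it, and for classes of supermajority quota rules. We give a short proof of all five cases, for any odd number $n \geqslant 3$ of agents. (A class of quota rules must include a quota below $n$, as otherwise every agenda is safe.) The proof consists of one certificate and one reduction, and it requires no characterisation of the safe agendas. A brief supplement covers classes in which the number of agents varies.

## 1. Introduction

Judgment aggregation (JA) asks how a group should take a joint position on logically connected statements (List & Pettit, 2002). Suppose three engineers inspect a machine with three parts, and let $z_i$ say that part $i$ is faulty. They agree that something is wrong, but each blames a different part:

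| | $z_1$ | $z_2$ | $z_3$ | $z_1 \vee z_2 \vee z_3$ |
|---|---|---|---|---|
| Engineer 1 | Yes | No | No | Yes |
| Engineer 2 | No | Yes | No | Yes |
| Engineer 3 | No | No | Yes | Yes |
| Majority | No | No | No | Yes |

The majority finds a fault and yet clears every part. An agenda on which no such inconsistency can arise is called *safe*.

Endriss, Grandi, and Porello (2012) study the complexity of winner determination, manipulation and safety. We are concerned with their result on safety (their Theorem 26), to which most of their technical development leads. It states that deciding safety is $\Pi_2^p$-complete for five kinds of classes of procedures. Their proof rests on fifteen lemmas and theorems, one of them imported from Dietrich and List (2007). It first characterises safety by four variants of the *median property*, a condition on minimally inconsistent subsets of the agenda. It then passes hardness along a chain of reductions, through an auxiliary promise problem and from one variant to another.

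We show that one can work with the definition of safety instead.

- **Membership.** A profile together with an inconsistent outcome certifies that an agenda is unsafe. The procedure responsible need not be part of the certificate, because one can be obtained by patching the majority rule.

- **Hardness.** The table above is already most of a reduction. We give each agent one part to blame, and add the matrix of a quantified formula as a further disjunct. If the quantified formula is false, the paradox survives. If it is true, every outcome that does not contain a formula together with its negation is consistent. This settles all five cases at once.

The only outside result we use is the $\Pi_2^p$-completeness of evaluating $\forall\exists$-formulas.

Section 2 fixes the framework and Section 3 contains the proof. Section 4 compares it with earlier work, and Section 5 concludes.

## 2. The Formal Framework

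All definitions in this section are those of Endriss et al. (2012).

### 2.1 Notation and Terminology

The *complement* ${\sim}\varphi$ of a propositional formula $\varphi$ is $\psi$ if $\varphi = \neg\psi$, and is $\neg\varphi$ otherwise.

**Definition 1.** *An **agenda** is a finite nonempty set $\Phi$ of formulas, none doubly negated, that is closed under taking complements. Its subsets are called **judgment sets**.*

A judgment set is *complete* if it contains at least one formula from each complementary pair, *complement-free* if it contains at most one, and *consistent* if it is satisfiable. Its *verdict* $J(\varphi)$ on $\varphi$ is $1$ if $\varphi \in J$ and $0$ otherwise. We write $\mathcal{J}(\Phi)$ for the set of complete and consistent judgment sets.

Except in Section 3.5, we fix an odd number $n \geqslant 3$ of agents. A *profile* is a tuple $\boldsymbol{J} = (J_1,\dots,J_n) \in \mathcal{J}(\Phi)^n$. The *supporters* of $\varphi$ form the set $N^{\boldsymbol{J}}_\varphi = \{i \mid \varphi \in J_i\}$. The remaining agents are exactly the supporters of ${\sim}\varphi$.

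**Definition 2.** *An **aggregation procedure** for $\Phi$ is a function $F : \mathcal{J}(\Phi)^n \to 2^\Phi$.*

### 2.2 Axiomatic Properties

In the following axioms, $\varphi,\psi$ range over $\Phi$ and $\boldsymbol{J},\boldsymbol{J}'$ over profiles.

**Weak Rationality** (WR): $F(\boldsymbol{J})$ is complete and complement-free.

**Unanimity** (U): $F(\boldsymbol{J})$ contains every formula with $n$ supporters in $\boldsymbol{J}$.

**Anonymity** (A): Permuting the entries of $\boldsymbol{J}$ does not change $F(\boldsymbol{J})$.

**Neutrality** (N): If $N^{\boldsymbol{J}}_\varphi = N^{\boldsymbol{J}}_\psi$, then $\varphi \in F(\boldsymbol{J}) \Leftrightarrow \psi \in F(\boldsymbol{J})$.

**Independence** (I): If $N^{\boldsymbol{J}}_\varphi = N^{\boldsymbol{J}'}_\varphi$, then $\varphi \in F(\boldsymbol{J}) \Leftrightarrow \varphi \in F(\boldsymbol{J}')$.

**Systematicity** (S): If $N^{\boldsymbol{J}}_\varphi = N^{\boldsymbol{J}'}_\psi$, then $\varphi \in F(\boldsymbol{J}) \Leftrightarrow \psi \in F(\boldsymbol{J}')$.

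The procedures for $\Phi$ that satisfy a list AX of axioms form the set $\mathcal{F}_\Phi[\mathrm{AX}]$.

### 2.3 Quota Rules and the Majority Rule

For $m \in \{0,\dots,n+1\}$, the *uniform quota rule* $F_m$ accepts the formulas with at least $m$ supporters. It is complement-free when $m > \frac n2$. The *majority rule* is $F_{(n+1)/2}$, and it satisfies all six axioms above.

## 3. Safety of the Agenda

### 3.1 Problem Definition

A *class* $\mathcal{F}$ specifies a set of procedures for every agenda.

**Definition 3.** *An agenda $\Phi$ is **safe** for $\mathcal{F}$ if $F(\boldsymbol{J})$ is consistent for all procedures $F$ for $\Phi$ in $\mathcal{F}$ and all profiles $\boldsymbol{J}$.*

> SAFETY($\mathcal{F}$)
> **Instance:** Agenda $\Phi$.
> **Question:** Is $\Phi$ safe for $\mathcal{F}$?

The classes in the theorem of Endriss et al. are:

- (i) the majority rule alone;[^1]
- (ii) $\mathcal{F}_\Phi[\mathrm{WR},\mathrm{A},\mathrm{U},\mathrm{S}]$;
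- (iii) $\mathcal{F}_\Phi[\mathrm{WR},\mathrm{A},\mathrm{U},\mathrm{N}]$;
- (iv) $\mathcal{F}_\Phi[\mathrm{WR},\mathrm{A},\mathrm{U},\mathrm{I}]$;
- (v) any fixed set of rules $F_m$ with $m > n - \frac nk$, for some $k \geqslant 2$, at least one of which has $m < n$.

The last condition in (v) is not spelled out in the original statement, but it is necessary. A rule with $m \geqslant n$ returns a subset of $J_1$, so every agenda is safe for it.

[^1]: Endriss et al. also describe (i) by (WR), (A), (S) and monotonicity (an accepted formula stays accepted when it gains supporters). The two descriptions agree if some formula in $\Phi$ is neither a tautology nor a contradiction: (A) and (S) make verdicts depend only on the number of supporters, monotonicity yields a threshold, and (WR) places it at $\frac{n+1}{2}$. Any other agenda has a single profile and is unsafe under the axiomatic description, which allows accepting exactly the contradictions. Such agendas can be recognised with a SAT oracle and never arise in our reduction, so our results hold under either description.

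### 3.2 Membership

A problem is in $\Pi_2^p$ if its negative instances have polynomial-size certificates that can be checked in polynomial time with a SAT oracle.

**Lemma 1.** SAFETY($\mathcal{F}$) *is in $\Pi_2^p$ for each of the classes (i)–(v).*

*Proof.* The certificate is a profile $\boldsymbol{J}$, given by $n$ truth assignments, and a set $J^\star \subseteq \Phi$. One oracle query checks that $J^\star$ is inconsistent. It remains to test whether $F(\boldsymbol{J}) = J^\star$ for some $F$ in the class. For (i) and (v), we evaluate each of the finitely many rules. For (ii)–(iv), we claim that such an $F$ exists exactly when the following polynomial-time conditions hold:

- (a) $J^\star$ is complete and complement-free, and contains all formulas with $n$ supporters in $\boldsymbol{J}$.
- (b) In case (ii), $J^\star$ gives equal verdicts to formulas with the same *number* of supporters in $\boldsymbol{J}$. In case (iii), it gives equal verdicts to formulas with the same *set* of supporters.

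The axioms force these conditions. This is immediate except for (b) in case (ii). There, if $|N^{\boldsymbol{J}}_\varphi| = |N^{\boldsymbol{J}}_\psi|$, we permute $\boldsymbol{J}$ to obtain $\boldsymbol{J}'$ with $N^{\boldsymbol{J}}_\varphi = N^{\boldsymbol{J}'}_\psi$, and apply (S) and (A).

Conversely, assume (a) and (b). Let $F$ be the majority rule with the following verdicts overwritten, for every $\varphi \in \Phi$:

| Class | The verdict $J^\star(\varphi)$ is given to | at every profile $\boldsymbol{J}'$ such that |
|---|---|---|
| (ii) | any formula $\psi$ | $\lvert N^{\boldsymbol{J}'}_\psi\rvert = \lvert N^{\boldsymbol{J}}_\varphi\rvert$ |
| (iii) | $\varphi$ | $\boldsymbol{J}'$ is a permutation of $\boldsymbol{J}$ |
| (iv) | $\varphi$ | $\lvert N^{\boldsymbol{J}'}_\varphi\rvert = \lvert N^{\boldsymbol{J}}_\varphi\rvert$ |

The first row is unambiguous by (b). In every case $F(\boldsymbol{J}) = J^\star$, and $F$ is anonymous. In case (ii) a verdict depends only on the number of supporters, which gives (S). In case (iv) it depends only on that number and the formula, which gives (I). In case (iii), (N) follows from (b), since permuting the agents does not affect whether two formulas have the same supporters.

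Finally, (a) gives (WR) and (U). Complementary formulas are overwritten together, with the opposite verdicts $J^\star(\varphi)$ and $J^\star({\sim}\varphi)$. A formula with $n$ supporters can only inherit the verdict of a formula with $n$ supporters in $\boldsymbol{J}$, and that verdict is $1$. $\square$

### 3.3 Hardness

Deciding whether a sentence $\forall x_1 \cdots x_r \exists y_1 \cdots y_s.\,\varphi$ is true, where $\varphi$ is a propositional formula in these variables, is $\Pi_2^p$-complete under polynomial-time many-one reductions (Stockmeyer, 1976; Wrathall, 1976).

**Lemma 2.** *Let $\mathcal{F}$ be any class of procedures with complement-free outcomes that includes, for every agenda, a quota rule $F_m$ with $m < n$. Then* SAFETY($\mathcal{F}$) *is $\Pi_2^p$-hard.*

*Proof.* Given $\forall \boldsymbol{x} \exists \boldsymbol{y}.\,\varphi$, take new variables $z_1,\dots,z_n,w$ and put

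$$\psi \;=\; (\varphi \vee z_1 \vee \dots \vee z_n) \wedge w .$$

Let $\Phi$ consist of $x_1,\dots,x_r,z_1,\dots,z_n,\psi$ and their negations.

Suppose the sentence is true, and let $J \subseteq \Phi$ be complement-free. Choose values for $\boldsymbol{x}$ and $\boldsymbol{z}$ that satisfy the literals in $J$, and then values for $\boldsymbol{y}$ that satisfy $\varphi$. Now $\psi$ has the same value as $w$, which we make true exactly if $\psi \in J$. This assignment satisfies $J$. Hence $\Phi$ is safe.

Suppose the sentence is false. Then some assignment to $\boldsymbol{x}$, written as a set $X$ of $r$ literals, has $X \models \neg\varphi$. Let agent $i$ submit

$$J_i \;=\; X \cup \{\psi, z_i\} \cup \{\neg z_j \mid j \neq i\},$$

which is complete and, as we can make $w$ true, consistent. Every formula in the set

$$X \cup \{\psi, \neg z_1, \dots, \neg z_n\}$$

has at least $n-1$ supporters, so $F_m$ accepts them all. This set entails both $\neg\varphi$ and $\varphi$. Hence $\Phi$ is unsafe. $\square$

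### 3.4 Complexity of Deciding Safety

**Theorem 3** (Endriss et al., 2012). *For every odd $n \geqslant 3$ and each of the classes (i)–(v) of Section 3.1,* SAFETY($\mathcal{F}$) *is $\Pi_2^p$-complete.*

*Proof.* Lemma 1 gives membership, and Lemma 2 applies to every class. Classes (i)–(iv) satisfy (WR) and include the majority rule, whose quota is below $n$. In (v), all quotas exceed $n - \frac nk \geqslant \frac n2$, and one is below $n$. $\square$

### 3.5 Varying the Number of Agents

The proof of the theorem is complete. One may, however, also read it as asking for safety for all electorates simultaneously, particularly in case (v). This reading reduces to the one above.

**Proposition 4.** *Theorem 3 remains true if (i)–(iv) are replaced by their unions over all odd $n \geqslant 3$, and if the rules in (v) may have different odd numbers $n \geqslant 3$ of agents. In particular, for each $k \geqslant 2$ it holds for the class of all such rules with $m > n - \frac nk$.*

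*Proof.* For hardness, run the reduction of Lemma 2 with one $n$ for which the class has a quota $m<n$. (In the last class mentioned, take $n = 2k+1$ and $m = 2k$.) The argument for true sentences does not involve the number of agents. For membership, by Lemma 1 it suffices to find one fixed number of agents that exposes every unsafe agenda.

Let $\Delta \subseteq \Phi$ be minimally inconsistent. Each agent must reject a member of $\Delta$, and can be made to reject exactly one, of our choice. A formula survives up to $n-m$ rejections under $F_m$. So $F_m$ accepts all of $\Delta$ at some profile if and only if $|\Delta|(n-m) \geqslant n$. In cases (i) and (v), a rule of the class with $m<n$ that minimises the integer $\lceil n/(n-m) \rceil$ therefore fails whenever any rule of the class does.

In cases (ii)–(iv), three agents suffice. Let $\Delta$ be a minimally inconsistent subset of an outcome. By (U) and (WR) no contradiction is accepted, so $|\Delta| \geqslant 2$. If $|\Delta| \geqslant 3$, the majority rule for three agents fails by the count above. Otherwise $\Delta = \{\varphi,\psi\}$, where $\psi \neq {\sim}\varphi$ by (WR). Let agent 1 accept $\varphi$ and agent 2 accept $\psi$. We use the *parity rule*, which accepts the formulas with one or three supporters and satisfies all six axioms.

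- In cases (ii) and (iii), some set in $\mathcal{J}(\Phi)$ contains neither formula. If not, $\varphi$ and ${\sim}\psi$ would always have the same supporters, and (N) would put ${\sim}\psi$ into the original outcome alongside $\psi$. Give such a set to agent 3 and apply the parity rule.
- In case (iv), let agent 3 accept $\psi$. Apply the parity rule to $\varphi$ and ${\sim}\varphi$, and the majority rule to all other formulas.

Either way, a procedure of the class accepts $\Delta$. $\square$

## 4. Related Work: Other Routes to the Theorem

The safety problem and Theorem 3 are due to Endriss et al. (2010, 2012). Their route passes through agenda characterisations, including those of Nehring and Puppe (2007) for the majority rule and of Dietrich and List (2007) for quota rules. Hardness for the majority rule then takes three successive reductions, the last of which makes many renamed copies of the agenda. Quota rules require a further induction on $k$.

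Our reduction borrows two ingredients from the 2012 paper. The formula $(\varphi \vee a) \wedge b$ occurs in its Lemma 21, where it serves to establish a promise problem. An agenda made of the universal variables and one compound formula occurs in its Lemma 22. Our profile is the familiar disjunctive form of the discursive dilemma, which Endriss et al. use to show that the premise-based procedure violates unanimity. What we add is to replace $a$ by one variable per agent. The dilemma can then be written down inside the constructed agenda, and the other reductions and the characterisations become unnecessary.

The closest later work we know is that of Endriss, de Haan, and Szeider (2015) on the parameterised complexity of safety for the majority rule. They obtain hardness even for syntactically restricted formulas, which our reduction does not give. As we recall their construction, it also starts directly from $\forall\exists$-formulas. It takes a matrix in clausal form, conjoins a new variable to each clause, and argues through the median property. Thus we do not claim the idea of a one-step reduction for that rule. Lemma 2 needs neither a normal form nor any reasoning about minimally inconsistent sets, and it treats all five classes together. Lemma 1 removes the characterisations from the upper bound as well.

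Minimally inconsistent sets appear only in the supplementary Proposition 4, whose ideas are known. The count is the one behind the result of Dietrich and List (2007). The treatment of pairs follows Lemmas 14 and 15 of Endriss et al. (2012), and the parity rule was also used by Dokow and Holzman (2010).

## 5. Conclusions and Future Work

We have derived the $\Pi_2^p$-completeness of safety for the five classes of Section 3.1 from two elementary lemmas. Agenda characterisations remain valuable as descriptions of the safe agendas, but they are not needed to locate the problem in the polynomial hierarchy.

Endriss et al. (2012) ask how robust their theorem is under changes of axioms. Lemma 2 gives a partial answer: safety is $\Pi_2^p$-hard for every class of procedures with complement-free outcomes that includes the majority rule. It would be interesting to see which natural classes outside the scope of that lemma have an easier, yet nontrivial, safety problem.

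## References

Dietrich, F., & List, C. (2007). Judgment aggregation by quota rules: Majority voting generalized. *Journal of Theoretical Politics*, *19*(4), 391–424.

Dokow, E., & Holzman, R. (2010). Aggregation of binary evaluations. *Journal of Economic Theory*, *145*(2), 495–511.

Endriss, U., Grandi, U., & Porello, D. (2010). Complexity of judgment aggregation: Safety of the agenda. In *Proceedings of the 9th International Conference on Autonomous Agents and Multiagent Systems (AAMAS-2010)*.

Endriss, U., Grandi, U., & Porello, D. (2012). Complexity of judgment aggregation. *Journal of Artificial Intelligence Research*, *45*, 481–514. Also arXiv:1401.5863.

Endriss, U., de Haan, R., & Szeider, S. (2015). Parameterized complexity results for agenda safety in judgment aggregation. In *Proceedings of the 14th International Conference on Autonomous Agents and Multiagent Systems (AAMAS-2015)*, pp. 127–136. Revised version: Tech. rep. AC-TR-16-005, TU Wien, 2016.

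List, C., & Pettit, P. (2002). Aggregating sets of judgments: An impossibility result. *Economics and Philosophy*, *18*(1), 89–110.

Nehring, K., & Puppe, C. (2007). The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces. *Journal of Economic Theory*, *135*(1), 269–305.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, *3*(1), 1–22.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, *3*(1), 23–33.
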